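\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal Bounds on Tail Probabilities in Infinitely Divisible\\
Exponential Families without Negative Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signed log-likelihood $G$ of a Gamma or inverse Gaussian variable is known to be stochastically dominated by a standard Gaussian. We determine how much of this remains true for all infinitely divisible distributions without negative jumps. For such a distribution and any $x$ in its mean value range we prove that $\Pr(X<x)\geq H_1(G(x))$, where $H_1$ is the distribution function of minus the signed log-likelihood of an exponential variable. A Poisson distribution gives equality for every value of $G(x)$, so the bound cannot be improved at any point. It gives a sharp converse of Chernoff's inequality in the lower tail and gains a factor tending to $\e$ in the upper tail. We also prove that the Gaussian bound is restored if half of the largest jump is subtracted from $X$, and that no smaller fraction suffices. For bounded jumps we obtain a bound in terms of the variance function that tends to the Gaussian bound as the sample size grows.
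\end{abstract}

\section{Introduction}

Consider a random variable $X$, for instance a sum of i.i.d.\ observations, and a number $x$ in the mean value range of the exponential family that $X$ generates. Let $D(x)$ be the divergence of the member with mean $x$ from the distribution of $X$, and let $G(x)=\pm[2D(x)]^{1/2}$ be the signed log-likelihood. By Chernoff's inequality the tail beyond $x$ has probability at most $\exp(-D(x))$, and for large samples $G(X)$ is approximately a standard Gaussian.

For a few families the Gaussian approximation is an inequality at every sample size \cite{AD,HT,ZS}. A systematic account was given by Harremo\"es \cite{H}. It includes the inequality
\begin{equation}\label{eq:gauss}
\Pr(X\leq x)\geq\Phi(G(x)),
\end{equation}
where $\Phi$ is the standard Gaussian distribution function, for Gamma and inverse Gaussian distributions and, at integer points, for Poisson and negative binomial distributions. The proofs use explicit formulas for each family, and \cite{H} ends by asking for general inequalities based on properties of the variance function. It also reports numerical evidence that a Poisson variable $L$ satisfies
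\begin{equation}\label{eq:halfstep}
\Pr(L\leq n)\geq\Phi\left(G\left(n+\tfrac12\right)\right),\qquad n=0,1,2,\dots
\end{equation}

The four families just named are infinitely divisible and have no negative jumps. The same holds for every family with mean value range $\left]0,\infty\right[$ whose variance function is a polynomial with non-negative coefficients and no constant term. Inequality (\ref{eq:gauss}) does not hold throughout this class, since it fails for a Poisson variable with mean $1$ when $x$ is just below $1$. In this paper we find the best inequality that does. For every infinitely divisible $X$ without negative jumps and every $x$ in the mean value range we prove that
\begin{equation}\label{eq:intro1}
\Pr(X<x)\geq\e^{-\lambda},\qquad\text{where }\lambda-1-\ln\lambda=D(x).
\end{equation}
Here the root $\lambda\geq1$ is used when $G(x)\leq0$, and the root $\lambda\leq1$ is used when $G(x)\geq0$. Equality is attained for every value of $G(x)$. Under the same assumptions we prove that
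\begin{equation}\label{eq:intro2}
\Pr\left(X-\tfrac12\Delta<x\right)\geq\Phi(G(x)),
\end{equation}
where $\Delta$ is the largest of the jumps that make up $X$. The factor $1/2$ is optimal, and (\ref{eq:halfstep}) is the Poisson case.

Two lines of earlier work are close to (\ref{eq:intro1}). For non-negative infinitely divisible variables, Jain and Pruitt \cite{JP} proved that $-\ln\Pr(X\leq x)$ is asymptotic to $D(x)$ in the lower tail as $D(x)\to\infty$. Our bound shows that the largest possible value of $-\ln\Pr(X<x)-D(x)$ is $\ln D(x)+1+o(1)$. At the mean, (\ref{eq:intro1}) says that $\Pr(X<E[X])\geq1/\e$, and this single value is essentially known. For non-negative $X$ the version with a weak inequality is a limiting case of Feige's conjecture \cite{F}. That conjecture was recently proved in \cite{Fu,NW} from a theorem of Vlassis and Thomas \cite{VT}, and it also follows from Ling's proof of Samuels' conjecture \cite{Ling}. We do not use these results, so we get a short independent proof of this case as well.

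Our starting point is the method of Zubkov and Serov \cite{ZS}, also used in \cite{H}, in which a tail probability is differentiated with respect to the parameter of the family. We combine it with an induction in which the intensity of the largest jump size is varied. Deletion of summands at a fixed threshold appears in \cite{Ling}, and the large jumps of an infinitely divisible variable are treated separately in \cite[Section 4.4]{EMC}.

As in \cite{H} we write $\tau=2\pi$, and $\phi(z)=\tau^{-1/2}\exp(-z^2/2)$ is the derivative of $\Phi$. The words increasing and decreasing are used in the weak sense.

Section \ref{sec:signed} contains the definitions and a reduction to finitely many jump sizes. In Section \ref{sec:bounded} we treat bounded jumps. Inequality (\ref{eq:intro1}) is proved in Section \ref{sec:arbitrary} and Inequality (\ref{eq:intro2}) in Section \ref{sec:largest}. Section \ref{sec:fail} gives examples that show why our assumptions are needed. We end with a summary and some remaining questions.

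\section{The signed log-likelihood for infinitely divisible families}\label{sec:signed}

Let $X$ be a non-constant random variable with distribution $P_0$, and put $\Lambda(\beta)=\ln E[\exp(\beta X)]$. When $\Lambda(\beta)$ is finite we define $P_\beta$ by
\[
\frac{\dd P_\beta}{\dd P_0}(x)=\exp(\beta x-\Lambda(\beta)).
\]
The derivative $\Lambda'$ maps the interior of $\{\Lambda<\infty\}$ bijectively onto an open interval, the \emph{mean value range}. Its inverse is denoted by $\hat\beta$. For $x$ in the mean value range, the variance function, the divergence and the signed log-likelihood are
\[
V(x)=\Lambda''(\hat\beta(x)),\qquad
D(x)=x\hat\beta(x)-\Lambda(\hat\beta(x)),\qquad
G(x)=\operatorname{sign}(\hat\beta(x))\,[2D(x)]^{1/2}.
\]
All three functions are continuous.

We use the standard theory of infinite divisibility \cite{Sato}. If $X$ is infinitely divisible with L\'evy measure $\nu$, then
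\[
\Lambda(\beta)=d\beta+\frac{\sigma^2\beta^2}{2}
+\int\left(\e^{\beta y}-1-\beta y1_{\{|y|\leq1\}}\right)\nu(\dd y),
\]
and this is finite exactly when $\int_{|y|>1}\e^{\beta y}\nu(\dd y)$ is finite. The distribution $P_\beta$ is infinitely divisible with the same $\sigma$ and with L\'evy measure $\e^{\beta y}\nu(\dd y)$.

\begin{definition}
A non-constant infinitely divisible variable is \emph{spectrally positive}, or has \emph{no negative jumps}, if $\nu(\left]-\infty,0\right[)=0$. Its jumps are \emph{bounded by} $b>0$ if also $\nu(\left]b,\infty\right[)=0$.
\end{definition}

For a spectrally positive variable $\Lambda$ is finite on $\left]-\infty,0\right]$, so no moment assumptions are needed. The class is closed under independent sums, so our results hold at every sample size. We may realize $X$ as
\begin{equation}\label{eq:ito}
X=d+\sigma Z+\int_{y\leq1}y\,(\Pi-\nu)(\dd y)+\int_{y>1}y\,\Pi(\dd y),
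\end{equation}
where $Z$ is a standard Gaussian and $\Pi$ is an independent Poisson point process on $\left]0,\infty\right[$ with intensity $\nu$. The \emph{largest jump} $\Delta$ is the largest point of $\Pi$, with $\Delta=0$ if $\Pi$ is empty.

Spectral positivity can often be read off from the variance function. Put $V_2=V$ and $V_{n+1}=V\cdot V_n'$, so that $V_n(\Lambda'(\beta))=\Lambda^{(n)}(\beta)$. The next observation goes back to Bar-Lev \cite{BL}; see also \cite{LM}.

\begin{proposition}\label{prop:variance}
Assume that the mean value range is $\left]0,\infty\right[$, that $V(\mu)=O(\mu)$ as $\mu\to0$, and that $V_n\geq0$ for all $n\geq2$. Then $X$ is spectrally positive.
\end{proposition}

\begin{proof}
Since $\hat\beta'=1/V$, we have $\hat\beta(\mu)\to-\infty$ as $\mu\to0$. Thus $\Lambda'$ is defined on $\left]-\infty,0\right[$, tends to $0$ at $-\infty$, and has non-negative derivatives of all orders. By Bernstein's theorem $\Lambda'(\beta)=\int\e^{\beta y}\rho(\dd y)$ for a measure $\rho$ on $\left]0,\infty\right[$. Integration gives $\Lambda(\beta)=\int(\e^{\beta y}-1)y^{-1}\rho(\dd y)$ for $\beta\leq0$.
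\end{proof}

The proposition applies when $V(\mu)$ is a finite sum of terms $c\mu^p$ with $c>0$ and $p\geq1$. This covers the Poisson, Gamma and negative binomial families, the power variance functions with $p\geq1$, and the six cubic families of \cite{LM} in their standard form.

Our bounds are expressed by means of Gamma distributions. Put
\[
h(t)=\e^t-1-t,\qquad r(t)=\operatorname{sign}(t)\,[2h(t)]^{1/2},\qquad\gamma(\lambda)=r(\ln\lambda).
\]
The function $r$ is a smooth increasing bijection of $\R$, and $r(t)r'(t)=\e^t-1$. A variable $Y$ with distribution $\Gamma(k,1)$ has signed log-likelihood $k^{1/2}\gamma(Y/k)$. Let $H_k$ be the distribution function of $-k^{1/2}\gamma(Y/k)$, and write $Q(k,\lambda)=\Pr(Y>\lambda)$. Then
\begin{equation}\label{eq:Hk}
H_k\left(-k^{1/2}r(t)\right)=Q(k,k\e^t),\qquad
H_1(z)=\exp\left(-\gamma^{-1}(-z)\right).
\end{equation}
A variable $L$ with distribution $Po(\lambda)$ has $G(x)=-x^{1/2}\gamma(\lambda/x)$. Hence
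\begin{equation}\label{eq:poisson}
\Pr(L<k)=Q(k,\lambda)=H_k(G(k)),\qquad k=1,2,\dots
\end{equation}
For fixed $k$, the number $G(k)$ takes every real value as $\lambda$ varies.

We need the following case of the monotone form of l'H\^opital's rule.

\begin{lemma}\label{lem:ratio}
Let $b>0$, and let $f$ be a smooth function on $\R$ with $f(0)=f'(0)=0$. If $f''(t)\e^{-bt}$ is decreasing, then $f(t)/h(bt)$, defined as $f''(0)/b^2$ at $t=0$, is decreasing on $\R$.
\end{lemma}

\begin{proof}
Let $u,v$ be smooth with $u(0)=v(0)=0$ and $v'(t)\neq0$ for $t\neq0$. Suppose that $u'/v'$ extends to a continuous decreasing function. The quotient $u(t)/v(t)$ is a weighted average of $u'/v'$ over the interval between $0$ and $t$. Hence it extends continuously to $0$, and $t\,(u'/v'-u/v)\leq0$. Since $v'/v$ has the sign of $t$,
\[
\left(\frac uv\right)'=\frac{v'}{v}\left(\frac{u'}{v'}-\frac uv\right)\leq0.
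\]
With $g(t)=h(bt)$, apply this first to $(f',g')$ and then to $(f,g)$.
\end{proof}

\begin{definition}
A random variable is \emph{elementary} if it has the form
\begin{equation}\label{eq:elementary}
X=d+\sigma Z+\sum_{i=1}^m y_iN_i,
\end{equation}
where $\sigma>0$, $m\geq0$, $0<y_1<\dots<y_m$, the variable $Z$ is a standard Gaussian, $N_i$ has distribution $Po(\eta_i)$ with $\eta_i>0$, and $Z,N_1,\dots,N_m$ are independent.
\end{definition}

An elementary variable has a smooth positive density, and its mean value range is $\R$.

\begin{lemma}\label{lem:reduction}
Let $c\geq0$, and let $\Psi$ be continuous on $\R\times\left]0,\infty\right[$. If
\[
\Pr(X-c\Delta<x)\geq\Psi(G(x),V(x))
\]
for all elementary $X$ and all real $x$, then the same holds for all spectrally positive $X$ and all $x$ in the mean value range. This remains true if both classes are restricted to variables with jumps bounded by $b$.
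\end{lemma}

\begin{proof}
Put $q_n(y)=\min\{n,2^{-n}\lfloor2^ny\rfloor\}$. In (\ref{eq:ito}) replace the integrand $y$ by $q_n(y)$ in both integrals, and replace $\sigma$ by $\sigma+1/n$. This gives an elementary variable $X_n$ with largest jump $\Delta_n=q_n(\Delta)$, and any bound on the jumps is preserved. As $n\to\infty$ the first integral converges in $L^2$ and the second almost surely. Hence $X_n-c\Delta_n\to X-c\Delta$ in probability.

Dominated convergence gives $\Lambda_n\to\Lambda$ and $\Lambda_n''\to\Lambda''$ in the interior of $\{\Lambda<\infty\}$. The convergence is locally uniform because $\Lambda_n$ is convex and $\Lambda_n''$ is increasing. Convexity also gives $\Lambda_n'\to\Lambda'$, and $\Lambda'$ is strictly increasing. Therefore $\hat\beta_n(x)\to\hat\beta(x)$, and so $G_n(x)\to G(x)$ and $V_n(x)\to V(x)$. It follows that
\[
\Pr(X-c\Delta\leq x)\geq\limsup_{n\to\infty}\Pr(X_n-c\Delta_n\leq x)\geq\Psi(G(x),V(x)).
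\]
Apply this at points $x'<x$ and let $x'$ increase to $x$.
\end{proof}

\section{Inequalities for distributions with bounded jumps}\label{sec:bounded}

For an elementary variable $X$ and a real number $x$ we use the notation
\begin{equation}\label{eq:K}
s=-\hat\beta(x),\qquad
K(t)=\Lambda(t-s)-\Lambda(-s)-tx=\frac{\sigma^2t^2}{2}+\sum_{i=1}^m\eta_i\e^{-sy_i}h(ty_i).
\end{equation}
Then $K(0)=K'(0)=0$, $K''(0)=V(x)$ and $K(s)=D(x)$. The sign of $G(x)$ is opposite to that of $s$. We will also use that, for a bounded function $g$ and $N$ with distribution $Po(\eta)$,
\begin{equation}\label{eq:diffpoisson}
\frac{\dd}{\dd\eta}E[g(N)]=E[g(N+1)]-E[g(N)].
\end{equation}

The first lemma compares a tail probability with a posterior probability under the flat prior on $\beta$.

\begin{lemma}\label{lem:posterior}
If $X$ is elementary, then for all real $x$ and $v$
\[
\Pr(X<x+v)\geq\frac{\int_s^\infty\e^{vt-K(t)}\,\dd t}{\int_{-\infty}^\infty\e^{vt-K(t)}\,\dd t}.
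\]
\end{lemma}

\begin{proof}
Put $u=x+v$ and $F(\beta)=P_\beta(X<u)$. Under $P_\beta$ the representation (\ref{eq:elementary}) holds with $d+\sigma^2\beta$ in place of $d$ and $\eta_i\e^{\beta y_i}$ in place of $\eta_i$. In particular $F(-\infty)=1$ and $F(\infty)=0$. Let $f$ be the density of $X$, so that $P_\beta$ has density $f_\beta(w)=\e^{\beta w-\Lambda(\beta)}f(w)$. The chain rule and (\ref{eq:diffpoisson}) give
\begin{align*}
-F'(\beta)&=\sigma^2f_\beta(u)+\sum_{i=1}^m y_i\eta_i\e^{\beta y_i}\int_{u-y_i}^{u}f_\beta(w)\,\dd w\\
&=\e^{\beta u-\Lambda(\beta)}B(\beta),
\end{align*}
where
\[
B(\beta)=\sigma^2f(u)+\sum_{i=1}^m y_i\eta_i\int_0^{y_i}\e^{\beta w}f(u-y_i+w)\,\dd w.
\]
The function $B$ is positive and increasing. Hence
\[
\frac{F(0)}{1-F(0)}
=\frac{\int_0^\infty\e^{\beta u-\Lambda(\beta)}B(\beta)\,\dd\beta}{\int_{-\infty}^0\e^{\beta u-\Lambda(\beta)}B(\beta)\,\dd\beta}
\geq\frac{\int_0^\infty\e^{\beta u-\Lambda(\beta)}\,\dd\beta}{\int_{-\infty}^0\e^{\beta u-\Lambda(\beta)}\,\dd\beta}.
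\]
The last two integrals are finite because $\sigma>0$. With $\beta=t-s$, the exponent $\beta u-\Lambda(\beta)$ equals $vt-K(t)$ plus a constant, and the result follows.
\end{proof}

Next we compare $K$ with the corresponding function for a Poisson distribution with step $b$, chosen so that the two functions agree at $s$.

\begin{lemma}\label{lem:comparison}
Let $X$ be elementary with jumps bounded by $b$, and assume that $s\neq0$. Put $k=D(x)/h(bs)$. Then $G(x)=-k^{1/2}r(bs)$, and for every $c>-k$
\[
\Pr(X<x+cb)\geq Q\left(k+c,k\e^{bs}\right).
\]
In particular $\Pr(X<x)\geq H_k(G(x))$.
\end{lemma}

\begin{proof}
The formula for $G(x)$ follows from the definition of $k$. Since $y_i\leq b$, the function
\[
K''(t)\e^{-bt}=\sigma^2\e^{-bt}+\sum_{i=1}^m\eta_i\e^{-sy_i}y_i^2\,\e^{(y_i-b)t}
\]
is decreasing. By Lemma \ref{lem:ratio} the quotient $K(t)/h(bt)$ is decreasing, and its value at $s$ is $k$. Thus
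\[
K(t)\geq kh(bt)\quad\text{for }t\leq s,\qquad K(t)\leq kh(bt)\quad\text{for }t\geq s.
\]
Use Lemma \ref{lem:posterior} with $v=cb$. Replacing $K(t)$ by $kh(bt)$ decreases the integral over $t>s$ and increases the integral over $t<s$. Therefore
\[
\Pr(X<x+cb)\geq\frac{\int_s^\infty\e^{cbt-kh(bt)}\,\dd t}{\int_{-\infty}^\infty\e^{cbt-kh(bt)}\,\dd t}
=\frac{\int_{k\e^{bs}}^\infty w^{k+c-1}\e^{-w}\,\dd w}{\int_0^\infty w^{k+c-1}\e^{-w}\,\dd w},
\]
where we substituted $w=k\e^{bt}$. The final claim is the case $c=0$ together with (\ref{eq:Hk}).
\end{proof}

In this lemma $k$ depends on which member of the family is considered. It can be replaced by a number that depends only on the variance function at $x$.

\begin{theorem}\label{thm:bounded}
Let $X$ be spectrally positive with jumps bounded by $b$, and let $x$ be in the mean value range. Then
\[
\Pr(X<x)\geq H_k(G(x)),\qquad\text{where }k=\frac{V(x)}{b^2}.
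\]
For every positive integer $k$ and every value of $G(x)$, equality is attained when $X/b$ has a suitable Poisson distribution and $x=kb$.
\end{theorem}

\begin{proof}
The statement about equality is (\ref{eq:poisson}). For the inequality we may assume, by scaling and Lemma \ref{lem:reduction}, that $b=1$ and that $X$ is elementary. Then $k=K''(0)$.

Suppose that $s<0$. Lemma \ref{lem:ratio} gives $D(x)/h(s)=K(s)/h(s)\geq k$. Since $h(b's)\to\infty$ as $b'\to\infty$, there is a number $b'\geq1$ with $D(x)/h(b's)=k$. Lemma \ref{lem:comparison} with the bound $b'$ gives the result.

Now suppose that $s\geq0$. We estimate the two integrals in Lemma \ref{lem:posterior} separately, with $v=0$. For $t\geq0$ define $a(t)\geq0$ and $w(t)\geq0$ by
\[
K(t)=kh(a(t)),\qquad K'(t)=k\left(\e^{w(t)}-1\right).
\]
The jumps are bounded by $1$, so $K'''\leq K''$, and integration gives $K''\leq k+K'$. This means that $w'\leq1$. Hence $(kh(w))'=K'w'\leq K'$, so $kh(w)\leq K$ and $w\leq a$. It follows that $a'=(\e^w-1)/(\e^a-1)\leq1$ for $t>0$. Since $a(t)\to\infty$,
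\begin{equation}\label{eq:numerator}
\int_s^\infty\e^{-K(t)}\,\dd t\geq\int_s^\infty\e^{-kh(a(t))}a'(t)\,\dd t=\int_{a(s)}^\infty\e^{-kh(t)}\,\dd t.
\end{equation}

For the denominator put $K_y(t)=kh(ty)/y^2$ for $0<y\leq1$, and $K_0(t)=kt^2/2$. By (\ref{eq:K}) the function $K$ is a convex combination of $K_0,K_{y_1},\dots,K_{y_m}$, with weights $\sigma^2/k$ and $\eta_i\e^{-sy_i}y_i^2/k$. We have
\[
\int_{-\infty}^\infty\e^{-K_y(t)}\,\dd t=\left[\frac\tau k\right]^{1/2}\Gamma^*\left(\frac{k}{y^2}\right),
\qquad\Gamma^*(\kappa)=\frac{\Gamma(\kappa)\,\e^\kappa}{\tau^{1/2}\kappa^{\kappa-1/2}},
\]
where $\Gamma^*(\infty)=1$ is used for $y=0$. Binet's formula
\[
\ln\Gamma^*(\kappa)=2\int_0^\infty\frac{\arctan(t/\kappa)}{\e^{\tau t}-1}\,\dd t
\]
shows that $\Gamma^*$ is decreasing, so the integral of $\e^{-K_y}$ is largest for $y=1$. By convexity of the exponential function,
\begin{equation}\label{eq:denominator}
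\int_{-\infty}^\infty\e^{-K(t)}\,\dd t\leq\int_{-\infty}^\infty\e^{-kh(t)}\,\dd t.
\end{equation}
Lemma \ref{lem:posterior} with (\ref{eq:numerator}) and (\ref{eq:denominator}) gives $\Pr(X<x)\geq Q(k,k\e^{a(s)})$. This equals $H_k(G(x))$ because $G(x)=-k^{1/2}r(a(s))$.
\end{proof}

For a sum of $n$ independent copies of $X$, evaluated at the point $nx$, the shape parameter is $k=nV(x)/b^2$. By the central limit theorem $H_k\to\Phi$ as $k\to\infty$.

For a spectrally positive family whose mean value range is unbounded above, the jumps are bounded by $b$ if and only if $V'\leq b$. Indeed $V'(\Lambda')=\Lambda'''/\Lambda''$, which gives one direction. Conversely, $V'\leq b$ gives $\Lambda''(\beta)\leq\Lambda''(-1)\e^{b(\beta+1)}$ for $\beta\geq-1$ in the interior of $\{\Lambda<\infty\}$. As $\Lambda'$ is unbounded above, $\Lambda$ is then finite everywhere, and letting $\beta\to\infty$ shows that $\nu(\left]b,\infty\right[)=0$.

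\section{Inequalities for distributions with arbitrary positive jumps}\label{sec:arbitrary}

Theorem \ref{thm:bounded} deteriorates when $b$ is large compared with the standard deviation. We now show that one never has to go below $k=1$, even when the jumps are unbounded.

In this section and the next we use the same deformation. Let $X$ be elementary with $m\geq1$, fix $x$, and write $y=y_m$. Let $X_\eta$ be obtained by replacing $\eta_m$ by $\eta\geq0$ in (\ref{eq:elementary}). Then $X_0$ is elementary with $m-1$ jump sizes, and the cumulant generating function of $X_\eta$ is that of $X_0$ plus $\eta(\e^{\beta y}-1)$. Let $s$, $D$ and $G$ be computed for $X_\eta$ at the point $x$. By the implicit function theorem $s$ and $D$ are smooth functions of $\eta$, and $G$ is continuous. Since $-s$ is the stationary point of $\beta x-\Lambda(\beta)$,
\begin{equation}\label{eq:dD}
\frac{\dd D}{\dd\eta}=1-\e^{-sy}.
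\end{equation}
The mean of $X_\eta$ is strictly increasing in $\eta$, so $s=0$ for at most one value of $\eta$.

\begin{theorem}\label{thm:main}
Let $X$ be spectrally positive, and let $x$ be in the mean value range. Then
\begin{equation}\label{eq:main}
\Pr(X<x)\geq H_1(G(x))=\exp\left(-\gamma^{-1}(-G(x))\right).
\end{equation}
For every real $z$ there is a Poisson distribution with $G(1)=z$ for which equality holds at $x=1$.
\end{theorem}

\begin{proof}
The last statement is (\ref{eq:poisson}) with $k=1$. By Lemma \ref{lem:reduction} we may assume that $X$ is elementary. Put $\lambda=\gamma^{-1}(-G(x))$, so that $D(x)=\lambda-1-\ln\lambda=h(\ln\lambda)$. If $s\neq0$, then $\ln\lambda$ has the sign of $s$, and we define
\[
b=\frac{\ln\lambda}{s}>0.
\]
This choice gives $D(x)/h(bs)=1$. Hence Lemma \ref{lem:comparison} shows that
\begin{equation}\label{eq:easy}
\Pr(X<x)\geq\e^{-\lambda}\quad\text{if }s\neq0\text{ and the jumps are bounded by }b.
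\end{equation}

We use induction on $m$. For $m=0$ the claim follows from (\ref{eq:easy}) when $s\neq0$, and it reads $1/2\geq1/\e$ when $s=0$. Let $m\geq1$ and consider $X_\eta$, so that $\lambda$ and $b$ become functions of $\eta$. Put
\[
p(\eta)=\Pr(X_\eta<x),\qquad\delta(\eta)=\ln p(\eta)+\lambda(\eta).
\]
The function $\delta$ is continuous, and $\delta(0)\geq0$ by the induction hypothesis.

Consider a value $\eta>0$ with $\delta(\eta)<0$ and $s\neq0$. By (\ref{eq:easy}) we must have $b<y$. Differentiating $D=\lambda-1-\ln\lambda$ and using (\ref{eq:dD}), we get
\[
\lambda'(\eta)=\frac{1-\e^{-sy}}{1-1/\lambda}=\frac{1-\e^{-sy}}{1-\e^{-sb}}>1,
\]
whatever the sign of $s$. By (\ref{eq:diffpoisson}),
\[
p'(\eta)=\Pr(X_\eta+y<x)-p(\eta)\geq-p(\eta).
\]
Hence $\delta'(\eta)>0$.

Suppose that $\delta(\eta^*)<0$ for some $\eta^*$. Let $\eta_*$ be the largest point of $[0,\eta^*]$ at which $\delta\geq0$. Then $\delta'>0$ on $\left]\eta_*,\eta^*\right[$, except at no more than one point. Thus $\delta(\eta^*)\geq\delta(\eta_*)\geq0$, which is a contradiction.
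\end{proof}

The theorem determines how far Chernoff's inequality is from the truth in this class.

\begin{corollary}\label{cor:chernoff}
Let $X$ be spectrally positive, let $x$ be in the mean value range, and write $D=D(x)$. If $G(x)\leq0$, then
\[
\frac{\e^{-D-1}}{1+D+[2D]^{1/2}}\leq\Pr(X<x)\leq\e^{-D}.
\]
If $G(x)\geq0$, then
\[
\Pr(X\geq x)\leq\e^{-D-1}\left(1+(\e-2)\e^{-D}\right).
\]
For Poisson distributions and $x=1$, the first and the last of these three bounds are asymptotically exact as $D\to\infty$.
\end{corollary}

\begin{proof}
With $\lambda$ as above, $\e^{-\lambda}=\e^{-D-1}/\lambda$. If $G(x)\leq0$, then $\lambda\geq1$ and $(\ln\lambda)^2/2\leq h(\ln\lambda)=D$. Hence $\lambda=1+D+\ln\lambda\leq1+D+[2D]^{1/2}$. The upper bound $\e^{-D}$ is Chernoff's inequality.

If $G(x)\geq0$, then $\lambda\leq1$ and $\lambda=\e^{\lambda-1-D}\leq\e^{-D}$. Therefore
\[
\Pr(X\geq x)\leq1-\e^{-\lambda}=\e^{-D-1}\,\frac{\e^\lambda-1}{\lambda}\leq\e^{-D-1}\left(1+(\e-2)\lambda\right),
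\]
because $(\e^\lambda-1)/\lambda$ is convex on $[0,1]$. As $D\to\infty$ we have $\lambda/D\to1$ in the first case and $\lambda\to0$ in the second, which gives the last claim.
\end{proof}

\section{Gaussian inequalities and the largest jump}\label{sec:largest}

Theorem \ref{thm:main} keeps the random variable and replaces $\Phi$ by another distribution function. One can instead keep $\Phi$ and make a continuity correction. For a Poisson variable the correction is half a step, and in general the largest jump takes the role of the step.

We begin with two inequalities for Gamma distributions. The first is a direct application of the method of \cite{ZS}. The second is what the induction requires. We put $Q(\alpha,\lambda)=0$ for $\alpha\leq0$.

\begin{lemma}\label{lem:gamma}
Let $k>0$ and $t\neq0$, and put $z=k^{1/2}r(t)$. Then
\begin{align}
Q\left(k+\tfrac12,k\e^t\right)&\geq\Phi(-z),\label{eq:plus}\\
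Q\left(k-\tfrac12,k\e^t\right)&\geq\Phi(-z)-\phi(z)\,\frac{1-\e^{-t}}{z}.\label{eq:minus}
\end{align}
\end{lemma}

\begin{proof}
Fix $k$ and regard $z$ as a function of $t\in\R$, so that $\phi(z)=\tau^{-1/2}\e^{-kh(t)}$. Put
\[
J(t)=\e^{-t/2}r'(t),\qquad
\omega(t)=k^{-1/2}\e^{-t/2}\phi(z),\qquad
C=\frac{\tau^{1/2}k^k\e^{-k}}{\Gamma\left(k+\frac12\right)}.
\]
The function $J$ is smooth and positive, and for $t\neq0$
\[
J(t)^2=\frac{\e^{-t}(\e^t-1)^2}{2h(t)}=\frac12+\frac{h(-t)}{2h(t)}.
\]
By Lemma \ref{lem:ratio}, applied to $f(t)=h(-t)$ with $b=1$, the function $J$ is decreasing. Direct differentiation gives
\[
\frac{\dd}{\dd t}\Phi(-z)=-k\e^t\omega J,\qquad
\frac{\dd}{\dd t}Q\left(k+\tfrac12,k\e^t\right)=-k\e^t\omega C,\qquad
\omega'=\left(k-\tfrac12-k\e^t\right)\omega.
\]

Let $\delta_1(t)$ be the left side of (\ref{eq:plus}) minus the right side. It tends to $0$ at both ends of the real line, and $\delta_1'=k\e^t\omega\,(J-C)$. Since $J$ is decreasing, $\delta_1$ first increases and then decreases. Hence $\delta_1\geq0$.

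The right side of (\ref{eq:minus}) equals $W(t)=\Phi(-z)-\omega J$. This function is smooth on $\R$, tends to $0$ as $t\to\infty$, and satisfies
\[
W'=-\omega\left(\left(k-\tfrac12\right)J+J'\right).
\]
If $k\leq1/2$, then $W'\geq0$ and so $W\leq0$, which is (\ref{eq:minus}).

Let $k>1/2$, and put $\delta_2(t)=Q(k-\frac12,k\e^t)-W(t)$. We use the identity $Q(\alpha+1,\lambda)-Q(\alpha,\lambda)=\lambda^\alpha\e^{-\lambda}/\Gamma(\alpha+1)$ with $\alpha=k-\frac12$ and $\lambda=k\e^t$. Its right side is then $C\omega$. Thus
\[
\delta_2=\delta_1+\omega\,(J-C),\qquad
\delta_2'=\omega\left(\left(k-\tfrac12\right)(J-C)+J'\right).
\]
If $J(t)\geq C$, the first formula gives $\delta_2(t)\geq0$. If $J(t)<C$, the second shows that $\delta_2$ is decreasing on $\left[t,\infty\right[$. Since $\delta_2$ tends to $0$ at $\infty$, we again get $\delta_2(t)\geq0$.
\end{proof}

\begin{theorem}\label{thm:jump}
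Let $X$ be spectrally positive with largest jump $\Delta$ and signed log-likelihood $G$, and let $x$ be in the mean value range. Then
\[
\Pr\left(X-\tfrac12\Delta<x\right)\geq\Phi(G(x)).
\]
If $1/2$ is replaced by a smaller constant, the inequality fails for some Poisson distribution, even if the right side is multiplied by any fixed positive number.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduction} we may assume that $X$ is elementary, and we use induction on $m$. For $m=0$ the variable is Gaussian and equality holds. Let $m\geq1$, let $\Delta_\eta$ be the largest jump of $X_\eta$, and put
\[
p(\eta)=\Pr\left(X_\eta-\tfrac12\Delta_\eta<x\right),\qquad u(\eta)=\Phi(G).
\]
When one jump of size $y=y_m$ is added, the largest jump becomes $y$. Hence (\ref{eq:diffpoisson}) gives
\[
p'(\eta)+p(\eta)=\Pr\left(X_\eta+y-\tfrac12y<x\right)=\Pr\left(X_\eta<x-\tfrac12y\right).
\]
Assume that $s\neq0$. Put $k=D/h(ys)$ and $z=k^{1/2}r(ys)=-G$. From $G^2=2D$ and (\ref{eq:dD}) we get
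\[
u'(\eta)+u(\eta)=\Phi(-z)-\phi(z)\,\frac{1-\e^{-ys}}{z}.
\]
It follows that
\[
p'(\eta)+p(\eta)\geq Q\left(k-\tfrac12,k\e^{ys}\right)\geq u'(\eta)+u(\eta).
\]
The first inequality is trivial for $k\leq1/2$, and otherwise it is Lemma \ref{lem:comparison} with $b=y$ and $c=-1/2$. The second is (\ref{eq:minus}) with $t=ys$. Thus the continuous function $\e^\eta(p(\eta)-u(\eta))$ has a non-negative derivative, except at no more than one point. It is non-negative at $\eta=0$ by the induction hypothesis, so $p\geq u$.

For the optimality it is enough to consider $0\leq c<1/2$. Let $X$ have distribution $Po(\lambda)$ and take $x=1-c$. Then $\Pr(X-c\Delta<x)=\e^{-\lambda}$ and $D(x)=\lambda-x+x\ln(x/\lambda)$. As $\lambda\to\infty$,
\[
\Phi(G(x))\sim\frac{\e^{-D(x)}}{[2\tau D(x)]^{1/2}}\sim\frac{(\e/x)^x}{[2\tau]^{1/2}}\,\lambda^{x-1/2}\,\e^{-\lambda}.
\]
Since $x>1/2$, the ratio of $\Phi(G(x))$ to $\e^{-\lambda}$ tends to infinity.
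\end{proof}

For a Poisson variable $L$ and an integer $n\geq0$, the event $L-\Delta/2<n+1/2$ is the event $L\leq n$. This gives (\ref{eq:halfstep}), which is also (\ref{eq:plus}) with $k=n+1/2$.

\section{Families for which the inequality fails}\label{sec:fail}

Among regular infinitely divisible families, Inequality (\ref{eq:main}) characterizes the absence of negative jumps, provided that all real convolution powers are included.

\begin{theorem}\label{thm:converse}
Let $P_0$ be a non-degenerate infinitely divisible distribution for which $\{\Lambda<\infty\}$ is open. Let $\mathcal P$ consist of the convolution powers $P_\beta^{*t}$ with $t>0$ and $\Lambda(\beta)<\infty$. The following conditions are equivalent.
\begin{enumerate}
\item[(i)] The distribution $P_0$ has no negative jumps.
\item[(ii)] Inequality (\ref{eq:main}) holds for every distribution in $\mathcal P$ and every $x$ in its mean value range.
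\item[(iii)] The infimum of $\Pr(X<E[X])$ over $\mathcal P$ is positive.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} shows that (i) implies (ii), and taking $x=E[X]$ shows that (ii) implies (iii). Suppose that (i) fails, and choose $\varepsilon>0$ with $\nu(\left]-\infty,-2\varepsilon\right])>0$. Put
\[
R(\beta)=\int_{y\leq-\varepsilon}\e^{\beta y}\,\nu(\dd y),\qquad
S(\beta)=\sigma^2+\int_{y>-\varepsilon}y^2\e^{\beta y}\,\nu(\dd y).
\]
For $\beta\leq0$ we have $S(\beta)\leq\e^{\varepsilon|\beta|}S(0)<\infty$. Let $\beta$ decrease to the left endpoint $\beta_*$ of $\{\Lambda<\infty\}$. If $\beta_*$ is finite, then $\Lambda(\beta_*)=\infty$, so $R(\beta)\to R(\beta_*)=\infty$ while $S(\beta)$ stays bounded. If $\beta_*=-\infty$, we use $R(\beta)\geq\e^{2\varepsilon|\beta|}\nu(\left]-\infty,-2\varepsilon\right])$. In both cases $S(\beta)/R(\beta)\to0$.

Fix $\rho>0$ and let $X$ have distribution $P_\beta^{*t}$ with $t=\rho/R(\beta)$. Write $X=X'+X''$, where $X'$ is the sum of the jumps in $\left]-\infty,-\varepsilon\right]$. The expected number of such jumps is $\rho$, so $\Pr(X'\neq0)\leq\rho$ and $E[X']\leq-\varepsilon\rho$. The variance of $X''$ is $tS(\beta)$. By Chebyshev's inequality,
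\[
\Pr(X<E[X])\leq\rho+\Pr\left(X''-E[X'']<-\varepsilon\rho\right)\leq\rho+\frac{S(\beta)}{\varepsilon^2\rho R(\beta)}.
\]
Letting $\beta\to\beta_*$ and then $\rho\to0$ shows that (iii) fails.
\end{proof}

Proposition \ref{prop:variance} and Theorem \ref{thm:main} derive a tail bound from infinitely many inequalities for the variance function. The first non-trivial one, $V_3\geq0$, says that $V$ is increasing. No finite number of them is enough.

\begin{proposition}\label{prop:finite}
For every $N\geq2$ there is an exponential family with mean value range $\left]0,\infty\right[$ such that $V(\mu)\leq\mu$ and $V_2,\dots,V_N$ are strictly positive, but (\ref{eq:main}) fails for one of its members.
\end{proposition}

\begin{proof}
Consider the family generated by the convolution of $Po(A)$ with a symmetric Bernoulli distribution on $\{0,1\}$. Then $P_\beta$ is the convolution of $Po(A\e^\beta)$ with a Bernoulli distribution with success probability $p=\e^\beta/(1+\e^\beta)$. The mean value range is $\left]0,\infty\right[$, and the variance is at most the mean.

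The $n$th cumulant of the Bernoulli distribution is a polynomial in $p$ that vanishes at $0$. Its absolute value is therefore at most $c_np\leq c_n\e^\beta$ for some constant $c_n$. If $A>\max\{c_2,\dots,c_N\}$, then the cumulants of $P_\beta$ of orders $2,\dots,N$ are positive for all $\beta$. The member with mean $1$ has $A\e^\beta=1-p$ and $G(1)=0$, but
\[
\Pr(X<1)=(1-p)\e^{-(1-p)}<\e^{-1}=H_1(0).\qedhere
\]
\end{proof}

\section{Summary}

Table \ref{tab:summary} lists the three inequalities. Each holds for spectrally positive $X$ and for $x$ in the mean value range. In each case the sharpness is shown by Poisson distributions.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
Jumps & Probability & Lower bound & Sharpness & Theorem\\
\hline\hline
in $\left]0,b\right]$ & $\Pr(X<x)$ & $H_{V(x)/b^2}(G(x))$ & attained for integer $V(x)/b^2$ & \ref{thm:bounded}\\
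\hline
positive & $\Pr(X<x)$ & $H_1(G(x))$ & attained for every $G(x)$ & \ref{thm:main}\\
\hline
positive & $\Pr(X-\Delta/2<x)$ & $\Phi(G(x))$ & the factor $1/2$ is optimal & \ref{thm:jump}\\
\hline
\end{tabular}
\caption{Lower bounds for infinitely divisible distributions without negative jumps.}
\label{tab:summary}
\end{table}

By Theorem \ref{thm:converse}, a regular infinitely divisible family with negative jumps has no positive lower bound at the mean that holds for all its members and convolution powers. By Proposition \ref{prop:finite}, the second inequality does not follow from finitely many of the conditions $V_n\geq0$.

\section{Discussion}

For Gamma and inverse Gaussian distributions the Gaussian bound (\ref{eq:gauss}) is stronger than Theorem \ref{thm:main}. The gap between $\Phi$ and $H_1$ is exactly what is lost by asking for one inequality for the whole class. Requiring a smooth density does not close this gap. If $L$ has distribution $Po(\lambda)$ and $X=L+\sigma Z$, then $(\Pr(X<x),G(x))$ tends to the extremal pair $(\e^{-\lambda},-\gamma(\lambda))$ when first $\sigma\to0$ and then $x$ increases to $1$.

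Our inequalities bound the distribution function from below only. Already at the mean there is no non-trivial upper bound for the whole class, since $\Pr(L<E[L])\to1$ as $\lambda\to0$.

We do not know the best bound in Theorem \ref{thm:bounded} when $k>1$ is not an integer. We also do not know the best replacement for $H_1$ if the only assumption is that the variance function is increasing; Proposition \ref{prop:finite} shows that it is smaller at $0$. Finally, the binomial distributions are not covered here. One may ask whether Theorem \ref{thm:jump} has a counterpart for arbitrary sums of independent non-negative variables, with the largest summand in place of half the largest jump. For binomial distributions this would be one half of the inequality of Zubkov and Serov \cite{ZS}.

\begin{thebibliography}{99}

\bibitem{AD}
Alfers, D., Dinges, H.: A normal approximation for beta and gamma tail probabilities. Z. Wahrsch. Verw. Gebiete \textbf{65}, 399--420 (1984)

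\bibitem{BL}
Bar-Lev, S.K.: Contribution to the discussion of ``Exponential dispersion models'' by B. J{\o}rgensen. J. Roy. Statist. Soc. Ser. B \textbf{49}, 153--154 (1987)

\bibitem{F}
Feige, U.: On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM J. Comput. \textbf{35}, 964--984 (2006)

\bibitem{Fu}
Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P., Zhou, Z.: Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980 (2026)

\bibitem{H}
Harremo\"es, P.: Bounds on tail probabilities in exponential families. arXiv:1601.05179 (2016). See also: Bounds on tail probabilities for negative binomial distributions. Kybernetika \textbf{52}, 943--966 (2016)

\bibitem{HT}
Harremo\"es, P., Tusn\'ady, G.: Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics. In: Proc. IEEE International Symposium on Information Theory (2012)

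\bibitem{JP}
Jain, N.C., Pruitt, W.E.: Lower tail probability estimates for subordinators and nondecreasing random walks. Ann. Probab. \textbf{15}, 75--101 (1987)

\bibitem{LM}
Letac, G., Mora, M.: Natural real exponential families with cubic variance functions. Ann. Statist. \textbf{18}, 1--37 (1990)

\bibitem{Ling}
Ling, Z.: On Samuels' conjecture. arXiv:2608.18392 (2026)

\bibitem{NW}
Nie, Z., Wei, J.: On Feige's conjecture. arXiv:2607.24528 (2026)

\bibitem{EMC}
On the Erd\H{o}s matching conjecture and its rainbow version. Preprint, arXiv:2612.27190 (2026)

\bibitem{Sato}
Sato, K.: L\'evy Processes and Infinitely Divisible Distributions. Cambridge University Press (1999)

\bibitem{VT}
Vlassis, N., Thomas, P.S.: An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415 (2026)

\bibitem{ZS}
Zubkov, A.M., Serov, A.A.: A complete proof of universal inequalities for the distribution function of the binomial law. Theory Probab. Appl. \textbf{57}, 539--544 (2013)

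\end{thebibliography}

\end{document}
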